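# A Statistical Query Barrier at log n / log log n for Learning Intersections of Homogeneous Half-spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no statistical query algorithm learns the intersection of $\omega(\log n/\log\log n)$ homogeneous half-spaces in $n$ dimensions at cost polynomial in $n$ and $1/\epsilon$. This holds with noiseless labels, for distributions whose density is within a factor $1+o(1)$ of uniform on the ball, at error $\epsilon=n^{-o(1)}$. If the density may differ from uniform by a factor $p=n^{o(1)}$, it holds at error $0.49$. For $l$ homogeneous half-spaces whose normals span $k$ dimensions, a statistical query cost of $\mathrm{poly}(n,l,p,1/\epsilon)f(k)$ requires $f(k)\ge k^{(1/2-o(1))k}$. Thus, in this model, a learner that is polynomial in $1/\epsilon$ cannot improve on the threshold $O(\log n/\log\log n)$ or the factor $k^{O(k)}$ in Vempala's random sampling bound.

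## 1 Introduction

This paper studies how many half-spaces can be learned efficiently when the examples are almost uniformly distributed. The target is an intersection of $l$ half-spaces in $\mathbf R^n$ whose normals span a *relevant* subspace of dimension $k$. The half-spaces are homogeneous, so the target is a cone. The examples have a density between $1/p$ and $p$ relative to the uniform distribution on the unit ball.

Following Baum [1] and Blum and Kannan [2], Vempala [15] proposed an algorithm that locates the relevant subspace by random sampling. Its stated running time, for error $\epsilon$ and failure probability $\delta$, is

$$\mathrm{poly}(n)\,l\,\Big(\frac{8pk\log n}{\epsilon}\Big)^{2k}\log\frac1{\epsilon\delta}.\tag{1}$$

When $p/\epsilon$ is polylogarithmic in $n$, this is polynomial for $k=O(\log n/\log\log n)$. (We use (1) only for comparison. The journal version [16] gives a bound of $n^{O(k)}$ for logconcave distributions.) Vempala asks whether the time can be made polynomial in $1/\epsilon$, whether it can be made polynomial in $k$ as well, and whether the singular value decomposition would help.

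For exactly Gaussian examples, principal component analysis does find the relevant subspace [17]. Also, cones have low-degree polynomial approximations under the Gaussian [10], so the problem is easy for every $k$ when $p$ and $\epsilon$ are both constant. Any superpolynomial lower bound must therefore let $p/\epsilon$ grow.

The known lower bounds do not cover this setting. Those of Klivans and Sherstov [11], Daniely and Vardi [3] and Tiegel [14] use distributions on the hypercube or on a curved surface, which have no density. Those of [6, 8] use Gaussian examples but adversarial labels. Diakonikolas, Iakovidis, Kane and Ma [4] prove a lower bound for reweighted Gaussians, in a model where the learner sees no negative examples.

We work in the statistical query (SQ) model of Kearns [9], which includes spectral methods based on estimated moments. We prove three limits on improving (1) in this model.

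- **The threshold.** Learning $\omega(\log n/\log\log n)$ half-spaces has superpolynomial cost, already for $p=1+o(1)$ and $\epsilon=n^{-o(1)}$. In particular there is no fully polynomial SQ algorithm.
- **The dependence on $k$.** An algorithm that is polynomial in the other parameters must pay $k^{\Omega(k)}$. An algorithm with a bound of the shape (1) for all $p$ cannot reduce the exponent $2k$ below $k^{2/3-o(1)}$.
- **Moderate accuracy.** For $p=1+o(1)$ and $\epsilon=1/\log n$, polynomial cost is impossible once the relevant subspace has dimension $(\log n)^{2+\eta}$, for any fixed $\eta>0$.

The first result uses a larger value of $p/\epsilon$ than those for which (1) reaches $\log n/\log\log n$. The third uses a value inside that range. We prove no upper bounds.

Here is the idea. We use the method of Diakonikolas, Kane and Stewart [7]: a distribution that shares $d$ moments with the Gaussian, placed in a random subspace, costs $n^{\Omega(d)}$ to detect. For a suitable polytope, a slight reweighting makes both the inside and the outside match $d$ moments. But the slices of a cone are dilates of one polytope at *all* scales, and a very small slice cannot match even two moments. Examples near the apex give the subspace away.

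We make those examples rare by spending half of the half-spaces on a *gate*, a cone over a cube in $\Omega(k)$ coordinates known to the learner. Shrinking the scale by a large factor $B$ then costs $B^{-\Omega(k)}$ in probability. With the other half-spaces we can match $d$ moments over a range of scales of ratio $k^{\Omega(1/d)}$. The learner must pay either $n^{\Omega(d)}$ to see past the matched moments or $k^{\Omega(k/d)}$ to see the apex. We can make both superpolynomial as soon as $k\log k=\omega(\log n)$.

Our polytope is a random one of the kind studied by Nazarov [12]. Duality arguments for matching moments appear in [6], and hidden distributions that vary with an observed coordinate appear in [5]. As far as we know, the gate and the matching across scales are new.

Section 1.2 describes the construction. Sections 2.1 and 2.2 match the moments, Section 2.3 analyzes the gate, and Section 2.4 bounds what a query can reveal. Section 2.5 chooses the parameters.

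### 1.1 Preliminaries

A *cone with $l$ half-spaces and rank $k$* is a set $\{x: Wx\le0\}$, where $W$ has at most $l$ rows and rank at most $k$. Points in the cone have label $y=+$ and all others have label $y=-$. A distribution on the unit ball has *parameter $p$* if its density relative to the uniform distribution lies in $[1/p,p]$.

An SQ algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbf E\phi$ up to an additive *tolerance*. It knows $n,k,l,p,\epsilon$ and may be adaptive and randomized. It *learns to error $\epsilon$* if, for every target, every distribution with parameter $p$ and every valid oracle, it outputs with probability at least $2/3$ a hypothesis of error at most $\epsilon$. The hypothesis may have any form. The *cost* is the larger of the number of queries and the reciprocal of the tolerance.

Let $\gamma_n$ be the standard Gaussian measure. A monotone rescaling of the radius maps $\gamma_n$ bijectively to the uniform distribution on the open ball. This map preserves relative densities and membership in cones. We therefore use $\gamma_n$ as the reference measure from now on.

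Logarithms are natural. For a function $f$ on $\mathbf R^m$, the symbols $\mathbf Ef$ and $\|f\|$ denote the Gaussian mean and $L^2$ norm. We write

$$\|f\|_{\le D}=\sup\{\mathbf E[fq]: q \text{ a polynomial},\ \deg q\le D,\ \|q\|\le1\}.$$

This is the norm of the projection of $f$ onto polynomials of degree at most $D$. We use the following standard inequalities.

**Fact 1.** *Let $z\sim\gamma_m$ and $x\ge 0$.*

*(a) (Hypercontractivity.) If $\deg q\le D$ and $R\ge2$, then $\|q\|_{L^R}\le(R-1)^{D/2}\|q\|$.*

*(b) Each of the events $|z|>\sqrt m+x$ and $|z|<\sqrt m-x$ has probability at most $e^{-x^2/2}$. The same bound holds for the event that a 1-Lipschitz function of $z$ exceeds its median by more than $x$.*

*(c) A coordinate of a uniformly random unit vector in $\mathbf R^m$ exceeds $x$ with probability at most $e^{-mx^2/2}$.*

### 1.2 The Construction

Fix a constant $\zeta\in(0,1/10]$. Throughout, $k$ is sufficiently large in terms of $\zeta$. The construction uses positive integers $d,m,r,L$, positive reals $s_0,s_1,S,T$, and a bounded polytope $\Gamma=\{u: c_j\cdot u\le1\ \forall j\}\subset\mathbf R^r$. We call these *admissible* if

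$$\frac{k}{\log k}\le m,\qquad m+r+1\le k\le n^{1/4},\qquad d\le\frac{\log k}{200\log\log k},$$

$$k^{1/2}S^{8d}\le L\le e^{(\log k)^2},\qquad Le^{-(1/2-\zeta)s_0^2}=k^{-1/3},$$

$$s_0\le s_1,\qquad(1+\zeta)s_1\le S\le k^{1/2-\zeta},\qquad Ts_1\ge1,\qquad\gamma_r(s_1\Gamma)\ge\tfrac12 .$$

The equation in the second line defines $s_0$. It gives $\log k\le s_0^2\le3(\log k)^2$.

1. **Choose the hidden polytope.** Take unit vectors $a_1,\dots,a_L\in\mathbf R^m$ as in Lemma 3 below, and put $K_s=\{z: a_i\cdot z\le s\ \forall i\}$.

2. **Form the cone.** Write $x=(t,u,v)\in\mathbf R\times\mathbf R^r\times\mathbf R^{n-r-1}$, and call $s=t/T$ the *scale* of $x$. For an $m\times(n-r-1)$ matrix $U$ with orthonormal rows, let
$$P_U=\{x:\ c_j\cdot u\le t/T\ \ \forall j,\quad a_i\cdot Uv\le t/T\ \ \forall i\}.$$
This cone has rank at most $m+r+1\le k$. The first group of constraints is the gate. Only $U$ is unknown to the learner.

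3. **Divide the space.** A point passes the gate when $s\ge0$ and $u\in s\Gamma$. Among such points, those with $s_0\le s\le S$ form the *hidden region* $H$, and the rest form the *exposed region* $X$. The *window* $H'$ is the part of $H$ with $s_1\le s\le(1+\zeta)s_1$. All three sets depend only on $(t,u)$.

4. **Reweight.** On $H$, change the Gaussian density so that, given $(t,u)$ and the label, $Uv$ has the same moments as $\gamma_m$ up to degree $d$.

## 2 Analysis

We now state the three results precisely.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for large $n$. Let $b$ be an integer with $1\le b\le c\log\log n/\log\log\log n$, and put*

$$k=\Big\lceil\frac{Cb^2\log n}{\log\log n}\Big\rceil,\qquad\Lambda=(\log n)^{1-c/b}=o(\log n).$$

*Every SQ algorithm that learns intersections of $k$ homogeneous half-spaces in $\mathbf R^n$ has cost at least $n^b$, in each of these cases:*

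*(i) $p=1+o(1)$ and $\epsilon=e^{-\Lambda}$;*

*(ii) $p=e^{\Lambda}$ and $\epsilon=0.49$.*

Letting $b$ grow slowly gives a superpolynomial bound for any $k=\omega(\log n/\log\log n)$. For $k=\log n$ the bound is $n^{\Omega(\sqrt{\log\log n})}$.

**Theorem 2.** *Let $A$ be a constant. Suppose an SQ algorithm learns cones with $l$ half-spaces and rank $k$ in $\mathbf R^n$, for all $n,k,l$, either (i) for one fixed $p>1$ and all $\epsilon$, or (ii) for $\epsilon=0.49$ and all $p$.*

*(a) If its cost is at most $(nlp/\epsilon)^Af(k)$, then $f(k)\ge k^{(1/4-o(1))k}$ in case (i) and $f(k)\ge k^{(1/2-o(1))k}$ in case (ii).*

*(b) If its cost is at most $(nl)^A(8pk\log n/\epsilon)^{g(k)}$, then $g(k)\ge k^{1/2-o(1)}$ in case (i) and $g(k)\ge k^{2/3-o(1)}$ in case (ii).*

**Theorem 3.** *Fix $\eta>0$ and an integer $b\ge1$. For large $n$, with $p=1+o(1)$ and $\epsilon=1/\log n$, every SQ algorithm that learns cones with $(\log n)^{O_b(1)}$ half-spaces and rank $(\log n)^{2+\eta}$ has cost at least $n^b$.*

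In Sections 2.1–2.4 the parameters are any admissible ones.

### 2.1 Correcting the moments

A density whose low moments are nearly right can be repaired by a small multiplicative change. Such a change does not enlarge the support, so the labels remain noiseless.

**Lemma 1.** *Let $f_s(z)\ge0$ be measurable on $[s_0,S]\times\mathbf R^m$, with $f_s\in L^2$ and $\|f_s-1\|_{\le4d}\le\delta\le49^{-d}$ for all $s$. Then there is a measurable $h_s(z)$ with $|h_s|\le4\cdot3^d\delta$ such that, for almost every $s$,*

$$\mathbf E[(1+h_s)f_sq]=\mathbf Eq\qquad\text{whenever }\deg q\le d.$$

**Proof.** Let $\deg q\le d$ and $\|q\|=1$. By Fact 1(a), $\|q^2\|\le3^d$ and $\|q^4\|\le49^d$. Hence

$$\mathbf E[f_sq^2]\ge1-3^d\delta\ge\tfrac12,\qquad\mathbf E[f_sq^4]\le9^d+49^d\delta\le2\cdot9^d.$$

Hölder's inequality gives $\mathbf E[f_sq^2]\le\mathbf E[f_s|q|]^{2/3}\,\mathbf E[f_sq^4]^{1/3}$, so $\mathbf E[f_s|q|]\ge3^{-d}/4$. Therefore every $q$ of degree at most $d$ satisfies

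$$|\mathbf E[(1-f_s)q]|\le\delta\|q\|\le4\cdot3^d\delta\,\mathbf E[f_s|q|].$$

Now consider functions $q_s(z)$ that are polynomials of degree at most $d$ in $z$, with coefficients bounded and measurable in $s$. They form a subspace of $L^1(f_s\,d\gamma_m\,ds)$. On this subspace the functional $q\mapsto\int\mathbf E[(1-f_s)q_s]\,ds$ has norm at most $4\cdot3^d\delta$. By the Hahn–Banach theorem it is represented by a function $h$ bounded by the same number. The coefficients are arbitrary, so the stated identity holds for almost every $s$. $\square$

### 2.2 One polytope for a range of scales

Let $\pi_s(\rho)$ be the probability that $a\cdot z>s$, where $|z|=\rho$ and $a$ is a uniformly random unit vector. This probability increases with $\rho$, so points outside $K_s$ tend to be too long. We first remove that bias. Put

$$\kappa_s=\frac{132s^2}{\sqrt m},\qquad\tau=4\kappa_S+\log k .$$

Admissibility gives $S=o(\sqrt m)$ and $\tau=o(\sqrt m)$. Let $\rho(z)$ be the point of $[\sqrt m-\tau,\sqrt m+\tau]$ nearest to $|z|$, and define

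$$\bar g_s(z)=\frac{\pi_s(|z|)}{\pi_s(\rho(z))}.$$

**Lemma 2.** *For $s_0\le s\le S$:*

*(a) $0\le(\log\pi_s)'(\rho)\le\kappa_s$ for all $\rho\ge\sqrt m/2$;*

*(b) $\|\bar g_s-1\|\le1/k$;*

*(c) $\pi_s(\sqrt m-\tau)\ge e^{-(1+\zeta)s^2/2}$.*

**Proof.** (a) A coordinate of $a$ has density $\psi(x)\propto(1-x^2)^{(m-3)/2}$. Put $x=s/\rho\le1/2$ and $\Delta=1/(4mx+4\sqrt m)$. On $[x,x+\Delta]\subset[0,3/4]$ we have $|(\log\psi)'|\le3(mx+\sqrt m)$. So $\psi\ge\psi(x)/e$ on this interval, and $\pi_s(\rho)\ge\Delta\psi(x)/e$. It follows that

$$(\log\pi_s)'(\rho)=\frac{\psi(x)}{\pi_s(\rho)}\cdot\frac s{\rho^2}\le11(2s\sqrt m+\sqrt m)\frac{4s}m\le\kappa_s .$$

(b) Let $Y=|z|-\sqrt m$. The function $\bar g_s$ equals $1$ when $|Y|\le\tau$ and lies in $[0,1]$ when $Y<-\tau$. By (a), it lies in $[1,e^{\kappa_s(Y-\tau)}]$ when $Y>\tau$. Using Fact 1(b) and $\tau\ge4\kappa_s$,

$$\|\bar g_s-1\|^2\le2e^{-\tau^2/2}+\int_0^\infty2\kappa_se^{2\kappa_sx}e^{-(\tau+x)^2/2}\,dx\le3e^{-\tau^2/2}\le k^{-2}.$$

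(c) By (b), $\mathbf E\bar g_s\le2$. Hence

$$\gamma_1([s,\infty))=\mathbf E\,\pi_s(|z|)\le2\pi_s(\sqrt m+\tau)\le2e^{2\kappa_s\tau}\pi_s(\sqrt m-\tau).$$

Uniformly for $s\in[s_0,S]$, the left side is $e^{-(1/2+o(1))s^2}$ and $\kappa_s\tau=o(s^2)$. $\square$

The next lemma is the main step. Its weights are controlled by

$$\xi=\kappa_S\tau+k^{-1/10}=O\Big(\frac{S^4}m+\frac{S^2\log k}{\sqrt m}+k^{-1/10}\Big).\tag{2}$$

**Lemma 3.** *There are unit vectors $a_1,\dots,a_L\in\mathbf R^m$ and a measurable weight $w_s(z)\in[e^{-\xi},e^{\xi}]$ with the following property. For almost every $s\in[s_0,S]$ and every $q$ of degree at most $d$,*

$$\mathbf E[w_s\mathbf 1_{K_s}q]=\mathbf Eq,\qquad\mathbf E[w_s(1-\mathbf 1_{K_s})q]=\lambda_s\,\mathbf Eq,$$

*where $\lambda_s=L\pi_s(\sqrt m)$. Moreover $Le^{-(1/2+\zeta)s^2}\le\lambda_s\le k^{-1/3}$.*

**Proof.** The bounds on $\lambda_s$ follow from Lemma 2(c), Fact 1(c) and the definition of $s_0$. Put $D=4d$.

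*Choice of the normals.* Let $C_j$ be the Gegenbauer polynomial of degree $j$ for the sphere in $\mathbf R^m$, normalized by $C_j(1)=1$. Set

$$\Delta_j=L^{-2}\sum_{i,i'}C_j(a_i\cdot a_{i'}).$$

The kernel $C_j(a\cdot a')$ is positive semidefinite, so $\Delta_j\ge0$. For independent uniform $a_i$ and $j\ge1$, the mean of $\Delta_j$ is $1/L$. By Markov's inequality, Fact 1(c) and the bound $L^2e^{-\sqrt m/2}=o(1)$, we can fix the vectors so that

$$\sum_{j=1}^D\Delta_j\le\frac{3D}L,\qquad a_i\cdot a_{i'}\le m^{-1/4}\quad(i\ne i').\tag{3}$$

This choice does not depend on $s$.

Fix $s\in[s_0,S]$, and let $N(z)$ be the number of indices $i$ with $a_i\cdot z>s$. Define

$$f^+_s=\mathbf 1_{N=0},\qquad f^-_s=\frac{\mathbf 1_{N\ge1}}{L\pi_s(\rho(z))}.$$

We will show that $\|f_s^\pm-1\|_{\le D}\le k^{-1/8}$. For $f^+_s$ this is immediate, since $\|f^+_s-1\|^2\le Le^{-s^2/2}\le k^{-1/3}$. For $f^-_s$ we compare with

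$$G=\frac1L\sum_ig_{a_i},\qquad\text{where}\quad g_a(z)=\frac{\mathbf 1_{a\cdot z>s}}{\pi_s(\rho(z))}.$$

We use the following estimate twice. If $0\le g\le e^{s^2}$ and $\mathbf Eg\le\mu$, then

$$\|g\|_{\le D}\le e\,\mu^{1-1/s^2}s^D.\tag{4}$$

Indeed, take $R=s^2$ in Fact 1(a) and apply Hölder's inequality. The norm of $g$ in the space dual to $L^R$ is at most $\|g\|_\infty^{1/R}\mu^{1-1/R}$.

*Averaging over the normals.* By Lemma 2, $0\le g_a\le e^{s^2}$ and $\mathbf Eg_a=\mathbf E\bar g_s\le2$. So (4) gives $\|g_a\|_{\le D}\le2eS^D$.

Project $g_a$ onto polynomials of degree at most $D$. Write the projection as an orthogonal sum $\sum_{j=0}^Dg_{a,j}$, where $g_{a,j}$ restricts to a spherical harmonic of degree $j$ on every sphere about the origin. Both operations commute with rotations. Hence $g_{a,j}(z)$ is $C_j(a\cdot z/|z|)$ times a radial function that does not depend on $a$. The Funk–Hecke formula then gives

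$$\mathbf E[g_{a,j}\,g_{a',j}]=C_j(a\cdot a')\,\|g_{a,j}\|^2.$$

The rotational average of $g_a$ is $\bar g_s$, so $g_{a,0}$ is the projection of $\bar g_s$. By (3) and $L\ge k^{1/2}S^{2D}$,

$$\|G-\bar g_s\|_{\le D}^2=\sum_{j=1}^D\Delta_j\|g_{a,j}\|^2\le\frac{3D}L(2eS^D)^2=O(Dk^{-1/2}).\tag{5}$$

*Points that violate two constraints.* We have $0\le G-f^-_s\le e^{s^2}$, and also

$$G-f^-_s\le\frac{N(N-1)}{L\pi_s(\rho(z))}.$$

If constraints $i\ne i'$ are both violated, then $(a_i+a_{i'})\cdot z>2s$. By (3), this has probability at most $e^{-s^2/(1+m^{-1/4})}\le e^{-(1-\zeta/2)s^2}$. With Lemma 2(c) we get

$$\mathbf E[G-f^-_s]\le\mu_s:=Le^{-(1/2-\zeta)s^2}\le k^{-1/3}.$$

The function $\sqrt{\mu_s}\,s^D$ decreases for $s\ge s_0$, because $(1/2-\zeta)s_0^2\ge D$. Also $s_0^D\le(\log k)^{6d}\le k^{0.03}$. So (4) gives

$$\|G-f^-_s\|_{\le D}\le e\sqrt{\mu_s}\,s^D\le e\,k^{-1/6+0.03}.\tag{6}$$

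Together, (5), (6) and Lemma 2(b) show that $\|f^-_s-1\|_{\le D}\le k^{-1/8}$.

*The weights.* Since $49^d=k^{o(1)}$, Lemma 1 applies to $f^+$ and to $f^-$. It gives corrections $h_s^\pm$ with $|\log(1+h_s^\pm)|\le k^{-1/10}$. Set

$$w_s=1+h^+_s\ \text{ on }K_s,\qquad w_s=(1+h^-_s)\frac{\pi_s(\sqrt m)}{\pi_s(\rho(z))}\ \text{ off }K_s .$$

Then $w_s\mathbf 1_{K_s}=(1+h_s^+)f_s^+$ and $w_s(1-\mathbf 1_{K_s})=\lambda_s(1+h_s^-)f_s^-$, which proves the two identities. Lemma 2(a) gives $|\log w_s|\le\xi$. $\square$

### 2.3 The gate

An exposed point has either $u\in s_0\Gamma$ or $t>TS$. Hence

$$\gamma_n(X)\le\chi:=\gamma_r(s_0\Gamma)+e^{-T^2S^2/2}.\tag{7}$$

In the window, $t$ ranges over an interval of length $\zeta Ts_1\ge\zeta$. Its density there is at least $\frac13e^{-T^2s_1^2}$, and for each such $t$ the gate is passed with probability at least $1/2$. So $\gamma_n(H')\ge\frac\zeta6e^{-T^2s_1^2}$. By Lemma 3, $\lambda_s\ge Le^{-(1/2+3\zeta)s_1^2}$ in the window. Thus

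$$\lambda_s\gamma_n(H')\ge4\epsilon_0\ \text{ on }H',\qquad\text{where}\quad\epsilon_0=\frac{\zeta L}{24}\,e^{-(T^2+1/2+3\zeta)s_1^2}.\tag{8}$$

In particular $\epsilon_0\le k^{-1/3}$.

We can now define the labeled distribution $\mathcal D_U$. The label $y$ is given by $P_U$. Relative to $\gamma_n$, the density of $x$ is $1/Z$ outside $H$ and

$$M_y(t,u)\,w_s(Uv)/Z\quad\text{on }H,$$

where $Z$ normalizes. We use two choices of the multipliers $M_\pm$.

- **Version I.** Take $M_+=M_-=1$. By Lemma 3, $1\le Z\le1+k^{-1/3}$. So $\mathcal D_U$ has parameter $p=e^\xi(1+k^{-1/3})$.
- **Version II.** On $H'$ take $M_+=100/\gamma_n(H')$ and $M_-=M_+/\lambda_s$. Elsewhere take $M_\pm=1$. Then $200\le Z\le202$, and $1\le M_\pm\le25/\epsilon_0$ by (8). So $\mathcal D_U$ has parameter $p=e^\xi/\epsilon_0$.

In either version, Lemma 3 with $q=1$ shows that $Z$ does not depend on $U$. Neither does the law of $(t,u)$, nor the conditional law of $y$ given $(t,u)$ outside $X$. Let $\mathcal D_0$ be the labeled distribution with these same laws, with $y=+$ on $X$, and with $v$ an independent standard Gaussian.

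Under $\mathcal D_0$, the labels at a point of $H$ are random with odds $M_+:M_-\lambda_s$. Counting only mistakes in the window, every hypothesis has error on $\mathcal D_0$ at least

$$4\epsilon_0/Z\ge2\epsilon_0\quad\text{(Version I)},\qquad100/202>0.495\quad\text{(Version II)}.\tag{9}$$

### 2.4 Hiding the relevant subspace

The next lemma is the correlation argument of [7], in the subspace form of [6], with an extra term for the exposed region.

**Lemma 4.** *In either version, put*

$$\sigma=2\sqrt p\,n^{-(d+1)/8}+2\chi$$

*and suppose that $\sigma<\epsilon_0$. Consider an SQ algorithm with tolerance at least $\sigma$ that learns every $\mathcal D_U$ to error $\epsilon_0$ (Version I) or $0.49$ (Version II). It must make more than $e^{n^{1/3}}$ queries.*

**Proof.** Let $\theta=n^{-1/4}$, and let $U,V$ be independent uniformly random matrices with orthonormal rows. Apply Fact 1(c) to all pairs from a $1/4$-net of the unit sphere in $\mathbf R^m$, which can be taken of size at most $9^m$. This gives

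$$\Pr[\|UV^{\mathsf T}\|_{\rm op}>\theta]\le2\cdot81^me^{-\sqrt n/16}.$$

Since $m\le n^{1/4}$, there is a family $\mathcal U$ of at least $e^{\sqrt n/40}$ such matrices with $\|UV^{\mathsf T}\|_{\rm op}\le\theta$ for all distinct $U,V\in\mathcal U$.

Take densities and inner products with respect to $\gamma_n$ times counting measure on the labels. Let $F_U$ be the density of $\mathcal D_U-\mathcal D_0$ on $H$, extended by zero. The two distributions agree outside $H\cup X$, and each gives $X$ mass at most $\chi$. So every query $\phi$ satisfies

$$|\mathbf E_{\mathcal D_U}\phi-\mathbf E_{\mathcal D_0}\phi|\le|\langle\phi,F_U\rangle|+2\chi.\tag{10}$$

On $H$, the function $F_U$ is the density of $\mathcal D_U$ minus its average over $v$. That density is at most $p$ and integrates to one, so $\|F_U\|^2\le p$.

For almost every fixed $(t,u,y)$, Lemma 3 shows that $F_U=f(Uv)$, where $f$ does not depend on $U$ and is orthogonal to all polynomials of degree at most $d$. Let $A_j$ be the tensor of normalized Hermite coefficients of $f$ in degree $j$. Then

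$$\mathbf E[f(Uv)f(Vv)]=\sum_{j>d}\langle A_j,(UV^{\mathsf T})^{\otimes j}A_j\rangle .$$

For distinct $U,V\in\mathcal U$, the absolute value of this sum is at most $\theta^{d+1}\|f\|^2$. Integrating gives $|\langle F_U,F_V\rangle|\le p\theta^{d+1}$.

Suppose that $J$ members of $\mathcal U$ have $|\langle\phi,F_U\rangle|>2\sqrt{p\theta^{d+1}}$. Add these $F_U$ with the appropriate signs and apply Cauchy–Schwarz, using $\|\phi\|^2\le2$. We get

$$4p\theta^{d+1}J^2\le2\,(Jp+J^2p\theta^{d+1}),$$

so $J\le\theta^{-(d+1)}$. By (10), the answer $\mathbf E_{\mathcal D_0}\phi$ is within $\sigma$ of the truth for all but $n^{(d+1)/4}$ members of $\mathcal U$.

Let the oracle return $\mathbf E_{\mathcal D_0}\phi$ whenever that answer is valid, and the true mean otherwise. Suppose the algorithm makes at most $e^{n^{1/3}}$ queries. Fix its coins and run it with the answers from $\mathcal D_0$. Treat the error of its hypothesis as one further query. Then all but

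$$(e^{n^{1/3}}+1)\,n^{(d+1)/4}=o(|\mathcal U|)$$

choices of $U$ produce this same run, with an error within $\sigma$ of the error on $\mathcal D_0$. By (9), the algorithm fails on all of these choices. Averaging over the coins, its success probability is $o(1)$ for some $U$. $\square$

### 2.5 Choosing the parameters

For the first two theorems the gate is a cube:

$$\Gamma=[-1/B,1/B]^r,\qquad s_1=2B\sqrt{\log k}.$$

It uses $2r$ half-spaces and satisfies

$$\gamma_r(s_1\Gamma)\ge1-2r/k^2\ge\tfrac12,\qquad\gamma_r(s_0\Gamma)\le(s_0/B)^r.\tag{11}$$

**Proof of Theorem 1.** Take $\zeta=1/10$ and

$$d=8b,\qquad m=r=\lfloor k/4\rfloor,\qquad L=\lfloor k/2\rfloor,$$

$$S=k^{1/(20d)},\qquad B=\sqrt S,\qquad T^2S^2=4b\log n .$$

The cone has $L+2r\le k$ half-spaces. We have $\log k=(1+o(1))\log\log n$, so the condition on $d$ holds when $c$ is small. That condition gives $S\ge(\log k)^{10}$, and hence $s_0\le S^{1/4}$. Also $S^2\le\log n$ and

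$$T^2s_1^2=\frac{16b\log k\log n}S\ge s_1^2\ge1.$$

Finally, $k^{1/2}S^{8d}=k^{0.9}\le L$. The parameters are therefore admissible, and (2) gives $\xi=o(1)$.

By (11),

$$\gamma_r(s_0\Gamma)\le S^{-r/4}\le\exp\Big(-\frac{k\log k}{400d}\Big)\le n^{-2b}$$

when $C$ is large. So $\chi\le2n^{-2b}$ by (7). By (8),

$$\log\frac1{\epsilon_0}=O\Big(\frac{b\log k\log n}S\Big)=o\Big(\frac{\log n}{\sqrt S}\Big)=o(\Lambda)$$

when $c$ is small, because $\sqrt S=k^{1/(320b)}$.

Thus Version I has $p=1+o(1)$ and $\epsilon_0\ge e^{-\Lambda}$, and Version II has $p\le e^\Lambda$. In both,

$$\sigma\le n^{-b-1/8+o(1)}+4n^{-2b}<n^{-b}<\epsilon_0 .$$

Since $e^{n^{1/3}}>n^b$, Lemma 4 completes the proof. $\square$

**Proof of Theorem 2.** Fix constants $0<\beta<\alpha<1/2$ and an integer $b\ge1$. Let $\zeta=\min(1/10,\,1/2-\alpha)$. For large $k$ take

$$n=\lceil k^{k/b}\rceil,\qquad d=8b,\qquad m=\lceil k/\log k\rceil,\qquad r=k-m-1,$$

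$$S=k^\alpha,\qquad B=k^\beta,\qquad L=\lceil k^{1/2}S^{8d}\rceil,\qquad T^2S^2=2k\log k .$$

These parameters are admissible, and $l=L+2r=k^{O(b)}$. By (8),

$$\log(1/\epsilon_0)\le k^{1-2\alpha+2\beta+o(1)}.$$

By (2), $\xi=o(1)$ if $\alpha<1/4$, and $\xi\le k^{4\alpha-1+o(1)}$ otherwise. In all cases $\log(p/\epsilon)=o(k)$.

By (7) and (11), $\chi\le k^{-(\beta-o(1))k}$. Also $n^{-(d+1)/8}\le k^{-k}$. Hence $\sigma\le k^{-(\beta-o(1))k}<\epsilon_0$, and Lemma 4 gives

$$\frac{\text{cost}}{(nl)^A}\ge k^{(\beta-A/b-o(1))k}.\tag{12}$$

In case (i) we use Version I with $\alpha<1/4$, so that its parameter is eventually below the given $p$. In case (ii) we use Version II, and any $\alpha<1/2$ is allowed.

For (a), the factor $(p/\epsilon)^A=e^{o(k)}$ is negligible in (12). Take $b$ arbitrarily large, and take $\beta<\alpha$ arbitrarily close to $1/4$ in case (i) and to $1/2$ in case (ii).

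For (b), take $\beta$ arbitrarily small and $b>2A/\beta$. Then (12) gives

$$g(k)\log(8pk\log n/\epsilon)=\Omega(k\log k).$$

In case (i) the logarithm on the left is at most $k^{1-2\alpha+2\beta+o(1)}$, and we let $\alpha$ approach $1/4$. In case (ii) we take $\alpha=1/3$, and the logarithm is at most $k^{1/3+2\beta+o(1)}$. $\square$

For Theorem 3 the window must lie just above $s_0$, where negative examples are still fairly common. This calls for a gate that closes more abruptly than a cube.

**Proof of Theorem 3.** We may assume $\eta\le1/2$. Choose $\alpha<1/4$ with $2\alpha(2+\eta)>1$, and let $\zeta$ be small in terms of $b$. Take

$$k=\lfloor(\log n)^{2+\eta}\rfloor,\qquad d=8b,\qquad m=\lfloor k/2\rfloor,\qquad S=k^\alpha,$$

$$L=\lceil k^{1/2}S^{8d}\rceil,\qquad s_1=(1+\zeta)s_0,\qquad T=1/s_1 .$$

Let $J=\lceil16\zeta^{-2}\log k\rceil$. Let $\nu$ be the median of the $\ell_1$ norm under $\gamma_J$, so that $\nu\ge J/2$ for large $k$. Take $\Gamma$ to be the product of $\lfloor k/(3J)\rfloor$ copies of the $\ell_1$ ball of radius $\nu/s_0$ in $\mathbf R^J$. It has at most $k2^J$ facets, so $l=(\log n)^{O_b(1)}$.

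The $\ell_1$ norm is $\sqrt J$-Lipschitz. By Fact 1(b) and the definition of $\nu$,

$$\gamma_r(s_1\Gamma)\ge1-ke^{-\zeta^2J/8}\ge\tfrac12,\qquad\gamma_r(s_0\Gamma)=2^{-\lfloor k/(3J)\rfloor}.$$

So the parameters are admissible, and $\xi=o(1)$ by (2). Both $k/J$ and $T^2S^2=k^{2\alpha-o(1)}$ are $\omega(\log n)$. Hence $\chi=n^{-\omega(1)}$, and $\sigma<n^{-b}$ in Version I.

The definition of $s_0$ gives $(1/2+3\zeta)s_1^2=(1+O(\zeta))\log(Lk^{1/3})$. Since $L=k^{O(b)}$, a small enough $\zeta$ in (8) gives

$$\epsilon_0\ge k^{-2/5}\ge1/\log n .$$

Lemma 4 now applies. $\square$

### 2.6 When the subspace is given

The difficulty in Theorem 1(ii) disappears if the relevant subspace is supplied to a learner with ordinary examples. Patel and Vempala [13, Theorem 3] learn $l$ half-spaces on the unit sphere in $\mathbf R^k$, with constant confidence, in time

$$2^{O(\sqrt{k\log(1/\rho)\log(l/\epsilon)})}\,\mathrm{poly}(l,1/\epsilon,1/\rho).$$

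Their error is at most $\epsilon$ plus the mass of the negative examples that violate no constraint by more than $\rho$.

After projecting to the relevant subspace and normalizing, that mass is $O(pl\rho\sqrt k)$. So $1/\rho=O(pl\sqrt k)$ suffices for any constant error. For the parameters of Theorem 1(ii) with $b$ fixed, the exponent is $O(\sqrt{\Lambda\log n})=o(\log n)$. Thus the whole class can be learned with $n^{o(1)}$ work beyond the projections. In this range the expensive step is the one that the random sampling of [15] was designed for, namely finding the subspace.

### 2.7 Open problems

When $p$ is constant and $1/\epsilon$ is polylogarithmic, there is a roughly quadratic gap between the rank $\log n/\log\log n$ given by (1) and the rank $(\log n)^{2+\eta}$ of Theorem 3. Which is closer to the truth?

Are the exponents $1/4$, $1/2$ and $2/3$ in Theorem 2 optimal?

Our bounds do not formally apply to algorithms that inspect individual examples, as the algorithm of [15] does. Can the same threshold be established for all efficient algorithms under a standard cryptographic assumption?
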